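\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Imbalanced Multi-Player RPS Games: Strong Playability for Any Number of Players and a Unique Equilibrium for Sufficiently Many}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maimon built an imbalanced $m$-player Rock-Paper-Scissors game on $2k+1$ objects by repeated blow-ups. Assuming a conjecture, he showed that for $m<50$ it is strongly playable, meaning that every Nash equilibrium uses every object. We prove this unconditionally for all $m\ge2$ and all $k$, including the version with countably many objects. For all $m$ and $k$, we also show that exactly one equilibrium has every player using every object. Finally, when $m$ exceeds an absolute constant, we show that the game has no other equilibrium, so that it is $m$-strongly playable.
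\end{abstract}

\tableofcontents

\section{Introduction: Playability, Blow-Ups and the Imbalanced Game}

Rock-Paper-Scissors, $RPS$, has been extended both to more objects and to more players \cite{Aten,FR}. With two players, the game on any finite tournament has a unique Nash equilibrium \cite{FR,LLL}. In \cite{M1}, Maimon asked how imbalanced such a game can be if every object is still played. In \cite{M2}, he extended the resulting game to $m$ players. The main theorem of \cite{M2} is that, under a conjecture on the equilibrium probabilities, this game is playable, and is strongly playable for $m<50$. The bound on $m$ comes from a computer algebra verification, and strong playability for all $m$ is conjectured there.

We prove strong playability for every $m\ge2$, with no conjecture and no computer verification (Theorem \ref{strong}). We then show that the game has exactly one totally mixed equilibrium (Theorem \ref{mixed}). Lastly, we show that there is an absolute constant $m_0$ such that for $m\ge m_0$ this is the only equilibrium of any kind (Theorem \ref{unique}). All three results hold for any finite or infinite number of blow-ups. We do not compute $m_0$. For $3\le m<m_0$, we leave open whether there are asymmetric equilibria in which some player omits an object that another player uses.

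\subsubsection*{Definitions of Multiplayer $RPS$ Games}

In an $(m,n)$-$RPS$, each of $m$ players chooses one of $n$ objects, and a rule names one of the chosen objects as the winner. If $m'$ players chose it, each of them receives $\frac{m-m'}{m'}$ and the others receive $-1$. We work with a player's \emph{share}, which is $1/m'$ for a winner and $0$ for a loser. A share $s$ gives the payoff $ms-1$, so shares and payoffs have the same equilibria. The shares always sum to $1$.

\subsection{Playability}

A player \emph{plays} an object if their mixed strategy gives it positive probability. An equilibrium is \emph{totally mixed} if every player plays every object.

\begin{defi}[Playable and Strongly Playable \cite{M1,M2}]
A game is $d$-playable if in some Nash equilibrium every object is played by at least $d$ players. It is $d$-strongly playable if this holds in every Nash equilibrium. We omit $d$ when $d=1$.
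\end{defi}

\subsection{Construction of the Imbalanced Game by Blow-Ups}

In the imbalanced $(m,3)$-$RPS$ of \cite{M2}, $R$ wins whenever both $R$ and $S$ are chosen. If exactly the objects $R,P$ are chosen then $P$ wins, and if exactly $P,S$ are chosen then $S$ wins. A blow-up at $S$ replaces $S$ by a new copy of the game. The new objects count as $S$ in the outer game, and if $S$ wins there, the new copy decides among the players who chose them. Unwinding this recursion gives the following rules.

\begin{defi}[Imbalanced $(m,2k+1)$-$RPS$]
Let $m\ge2$ and $1\le k\le\infty$. The game $G(m,k)$ has a rock $R_\ell$ and a paper $P_\ell$ of level $\ell$ for each integer $1\le\ell\le k$. If $k$ is finite, it also has an object $S$ of level $k+1$. Among the chosen objects:
\begin{itemize}
\item $R_\ell$ wins if no rock of smaller level is chosen, and either some object of larger level is chosen or $P_\ell$ is not chosen;
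\item $P_\ell$ wins if all choices lie in $\{P_1,\dots,P_\ell,R_\ell\}$;
\item $S$ wins if no rock is chosen.
\end{itemize}
\end{defi}

The game $G(m,\infty)$ is the $(m,\mathbb N)$-$RPS$ of \cite{M2}. Its mixed strategies are the probability distributions on its countable set of objects.

\section{Expected Shares and a Symmetric Equilibrium Construction}

Let $x_t$ be the mixed strategy of player $t$. Let $U_i(a)$ be the expected share of player $i$ on choosing $a$, and let $v_i=\sum_ax_i(a)U_i(a)$, so that $\sum_iv_i=1$. In an equilibrium $U_i(a)\le v_i$, with equality if $i$ plays $a$.

We study one level $\ell$ at a time and suppress it from the notation:
\[
c_t=\sum_{l<\ell}x_t(P_l),\qquad Q_t=x_t(\text{levels}\ge\ell),\qquad b_t=c_t+Q_t .
\]
For $\ell\le k$ we split $Q_t=r_t+p_t+q_t$, where $r_t=x_t(R_\ell)$ and $p_t=x_t(P_\ell)$. Objects of level larger than $\ell$ are called \emph{deep}, and so are players with $q_t>0$. A prime refers to level $\ell+1$, so $c'_t=c_t+p_t$, $Q'_t=q_t$ and $b'_t=b_t-r_t$.

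The standard identity $\frac1{1+N}=\int_0^1u^N\,du$ turns the rules into
\begin{align}
U_i(P_\ell)&=\int_0^1\prod_{t\ne i}(c_t+r_t+up_t)\,du,\label{UP}\\
U_i(R_\ell)&=\int_0^1\Big[\prod_{t\ne i}(c'_t+q_t+ur_t)-\prod_{t\ne i}(c'_t+ur_t)+\prod_{t\ne i}(c_t+ur_t)\Big]du.\label{UR}
\end{align}
At level $k+1$ it gives $U_i(S)=\int_0^1\prod_{t\ne i}(c_t+uQ_t)\,du$. Integrals without limits are over $[0,1]$.

Write the share of $a$ against $o$ in the two-player game as $\frac12+T(a,o)$. The matrix $T$ is skew-symmetric. We put $Tx(a)=\sum_oT(a,o)x(o)$, where the sum runs over the objects of level at least $\ell$. An object $a$ of level at least $\ell$ is unaffected by papers of level below $\ell$, and it cannot win if a rock of level below $\ell$ is chosen. Hence
\begin{equation}\label{duel}
U_i(a)=\prod_{t\ne i}c_t+\sum_{j\ne i}\Big(\frac{Q_j}2+Tx_j(a)\Big)\prod_{t\ne i,j}c_t+E_i(a).
\end{equation}
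Here $E_i(a)\ge0$ is at most the probability that two or more opponents choose levels $\ge\ell$ and all remaining opponents choose papers of level below $\ell$.

\begin{lem}[Bounds on equilibrium shares]\label{bounds}
In every Nash equilibrium, at every level $\ell$ and for all $i\ne j$:
\begin{enumerate}
\item[(a)] $v_i\ge\frac1{2m}$;
\item[(b)] $v_i\ge(c_j+Q_j/2)\prod_{t\ne i,j}c_t$;
\item[(c)] if $Q_i>0$, then $v_i\le\prod_{t\ne i}b_t$;
\item[(d)] if $\ell\ge2$, then $v_i\ge\prod_{t\ne i}b_t-\prod_{t\ne i}c_t$.
\end{enumerate}
\end{lem}

\begin{proof}
The object $R_1$ wins if some opponent chooses a level above $1$, and $P_1$ wins if none does. Thus $U_i(R_1)+U_i(P_1)\ge1/m$, which gives (a). For (b) we use the mirroring deviation from \cite{M2}. If $Q_j>0$, let $i$ play $x_j$ conditioned on levels $\ge\ell$. The term $Tx_j$ in \eqref{duel} then averages to zero, and the terms for the other opponents are nonnegative. If $Q_j=0$, any object of level $\ell$ suffices. For (c), an object of level $\ge\ell$ can win only if no rock of level below $\ell$ is chosen. For (d), the right side is the probability of an event on which $i$ would win alone with $R_{\ell-1}$.
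\end{proof}

The next lemma extends the equations found for $k=1$ in \cite[Section 2]{M2}. In particular, it shows that $G(m,\infty)$ has an equilibrium.

\begin{lem}[The totally mixed symmetric equilibrium]\label{sym}
There is exactly one strategy $x^*$ of full support such that $(x^*,\dots,x^*)$ is a Nash equilibrium of $G(m,k)$.
\end{lem}

\begin{proof}
The condition on $x^*$ is that $mU(a)=1$ for all $a$. Put $g(s)=s-s^m$. Integrating \eqref{UP} and \eqref{UR} gives
\begin{align*}
p\,(1-mU(P_\ell))&=g(c'+r)-g(c+r),\\
r\,(1-mU(R_\ell))&=[g(b)-g(c)]-[g(b')-g(c')]-[g(c'+r)-g(c+r)].
\end{align*}
Similarly $Q\,(1-mU(S))=g(b)-g(c)$ at level $k+1$. At level $1$ we have $(c,b)=(0,1)$, so $g(c)=g(b)$. The condition is therefore that, at each level $\ell\le k$,
\[
g(c')=g(b')\qquad\text{and}\qquad m\int(c+r+up)^{m-1}du=1 .
\]

The function $g$ increases up to $z=m^{-1/(m-1)}$ and then decreases. Suppose that $c<z<b$ and $g(c)=g(b)$. Full support requires $c<c'<b'<b$. The first equation then puts $c'$ in $(c,z)$ and makes $b'\in(z,b)$ a continuous decreasing function of $c'$. Both $p=c'-c$ and $r=b-b'$ increase strictly with $c'$, and hence so does the left side of the second equation. As $c'\to c$, that side tends to $mc^{m-1}<1$. As $c'\to z$, it tends to the mean of $ms^{m-1}$ on $[c+b-z,b]$. This exceeds the mean on $[c,b]$, which is $1$. So each level has exactly one solution.

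If $k=\infty$, we must also check that no mass is left over. As $\ell\to\infty$ we have $r,p\to0$, while $c+r<z<c+r+p$. Thus $c\to z$, then $b\to z$, and the probabilities sum to $1$.
\end{proof}

\section{At Least Two Players Play Beyond Every Level}

The following theorem is the main step toward strong playability. For $k=1$ and $m<50$ it is \cite[Theorem 3.1]{M2}, which is the computer-assisted part of that paper.

\begin{thm}\label{two}
Let $m\ge2$ and $1\le k\le\infty$. In every Nash equilibrium of $G(m,k)$, at every level $\ell\le k$, at least two players are deep.
\end{thm}

If only one player is deep, we will find a second who plays $P_\ell$ and a third who plays $R_\ell$ but not $P_\ell$. The equilibrium conditions of these three players conflict once we allow a deviation to $R_{\ell-1}$. We use Chebyshev's integral inequality \cite{HLP}: under a probability measure on an interval, nonnegative functions that are monotone in the same direction satisfy $\E\prod f_t\ge\prod\E f_t$.

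\begin{proof}
By induction on $\ell$, we may assume that at least two players have $Q_t>0$; this is trivial for $\ell=1$. Lemma \ref{bounds}(a),(c) then gives $b_t>0$ for all $t$. If $Q_i>0$ and $i$ has no deep opponent, then
\[
U_i(R_\ell)=\int\prod_{t\ne i}(c_t+ur_t)\,du<\int\prod_{t\ne i}(c_t+r_t+up_t)\,du=U_i(P_\ell),
\]
because some opponent has $r_t+p_t>0$. So such a player has $r_i=0$.

Suppose that nobody is deep. Then nobody plays $R_\ell$, and at least two players play $P_\ell$. Each of them has $v_i=\int\prod_{t\ne i}(c_t+up_t)\,du<\prod_{t\ne i}c'_t$. This contradicts Lemma \ref{bounds}(b) at level $\ell+1$.

Now suppose that $h$ is the only deep player. Then $r_h=0$ and $v_h=\prod_{t\ne h}c'_t>0$. Formulas \eqref{UP}, \eqref{UR} and Lemma \ref{bounds}(b)--(d) are homogeneous of degree one in the masses of each opponent. We may therefore multiply each player's masses by a positive constant, provided we multiply $U_i$ and $v_i$ by the constants of the opponents of $i$. Choose the constants so that
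\[
b_h=1,\qquad c_t+p_t=1\quad(t\ne h),
\]
and write $q=q_h$. Now $v_h=1$, and Lemma \ref{bounds}(b) at level $\ell+1$ reads
\begin{equation}\label{mirror}
v_t\ge1-q/2\qquad(t\ne h).
\end{equation}

\emph{Step 1: a paper player.} For $t\ne h$, let $f_t(u)=1+r_t-(1-u)p_t$. This function is nondecreasing, and it is positive on $(0,1]$. Put
\[
I=\int\prod_{t\ne h}f_t=U_h(P_\ell)\le1,\qquad I_i=\int\prod_{t\ne h,i}f_t .
\]
Some $i\ne h$ has $p_i>0$, since otherwise $I=\prod_{t\ne h}(1+r_t)>1$. For every such $i$,
\begin{equation}\label{paper}
1-q/2\le v_i=\int(c_h+up_h)\prod_{t\ne h,i}f_t\le(1-q)I_i .
\end{equation}
In particular $q<1$ and $I_i>1$. Fix one such $i$, and put $\kappa=\int f_i=1+r_i-p_i/2$ and $d=1+r_i-p_i$. Chebyshev's inequality gives $\kappa I_i\le I\le1$. Together with \eqref{paper}, this yields
\begin{equation}\label{kappa}
\kappa v_i\le1-q,\qquad d\le2\kappa-1\le\frac{2(1-q)}{1-q/2}-1=\frac{2-3q}{2-q}.
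\end{equation}

\emph{Step 2: a rock player who avoids paper.} We claim that some $j\ne h$ has $p_j=0<r_j$. If not, each $t\ne h$ has either $f_t\equiv1$ or $p_t>0$, and in both cases $I_t\ge I$. Under the probability density $I^{-1}\prod_{t\ne h}f_t$, the nonincreasing function $1/f_t$ has mean $I_t/I$. Chebyshev's inequality gives
\[
\frac1I\ge\prod_{t\ne h}\frac{I_t}I\ge\frac{I_i}I,
\]
contradicting $I_i>1$. So $j$ exists. It has $c_j=1$, which forces $\ell\ge2$.

\emph{Step 3: comparing the two.} Define
\[
J(u)=q\prod_{t\ne h,i,j}(1+ur_t),\qquad K(u)=c_h\prod_{t\ne h,i,j}(1-p_t+ur_t),
\]
and let $\bar J,\bar K$ be their integrals. By \eqref{UR},
\begin{align}
v_j=U_j(R_\ell)&=\int\big[(1+ur_i)J+(1-p_i+ur_i)K\big],\label{vj}\\
v_i\ge U_i(R_\ell)&=\int(1+ur_j)(J+K)\ge\bar J+\bar K.\label{vi}
\end{align}
Let $\Lambda=\prod_{t\ne h,j}(1+r_t)$. Equation \eqref{vj} gives $v_j\le q\Lambda+d\bar K$. On the other hand, Lemma \ref{bounds}(d) gives $v_j\ge\Lambda-(1-p_i)K(0)\ge\Lambda-d\bar K$. Hence $(1-q)\Lambda\le2d\bar K$, and by \eqref{kappa},
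\[
\bar J\le q\Lambda\le\frac{2q(2-3q)}{(1-q)(2-q)}\,\bar K\le\bar K .
\]
The last inequality holds because $7q^2-7q+2>0$ for all real $q$. Using \eqref{vj}, \eqref{vi} and \eqref{kappa} in turn,
\[
v_j\le(1+r_i)\bar J+d\bar K=\kappa(\bar J+\bar K)+\frac{p_i}2(\bar J-\bar K)\le\kappa v_i\le1-q .
\]
This contradicts \eqref{mirror}.
\end{proof}

\section{The Imbalanced Game is Strongly Playable for Every $m$}

\begin{thm}\label{strong}
For all $m\ge2$ and $1\le k\le\infty$, the game $G(m,k)$ is playable and strongly playable. If $k$ is finite, at least two players play $S$ in every Nash equilibrium.
\end{thm}

\begin{proof}
Playability follows from Lemma \ref{sym}, and the claim about $S$ is Theorem \ref{two} at level $k$. Fix an equilibrium and a level $\ell\le k$. At least two players are deep, so $b'_t>0$ for all $t$ by Lemma \ref{bounds}(a),(c).

Suppose that nobody plays $P_\ell$. Then \eqref{UR} gives $v_i\ge U_i(R_\ell)\ge\prod_{t\ne i}b'_t$. Let $D_i$ be the event that $i$ chooses a deep object and nobody chooses a rock of level at most $\ell$. A deep object wins exactly on $\bigcup_iD_i$, and the expected total share won with deep objects is $\sum_iq_iv_i$. Therefore
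\[
\Pr\Big(\bigcup_iD_i\Big)=\sum_iq_iv_i\ge\sum_iq_i\prod_{t\ne i}b'_t=\sum_i\Pr(D_i).
\]
This is impossible, since the events of two deep players overlap with positive probability. So some player $i$ plays $P_\ell$.

Suppose that nobody plays $R_\ell$. Then $0<v_i=U_i(P_\ell)\le\prod_{t\ne i}c'_t$. Lemma \ref{bounds}(b) at level $\ell+1$, applied with a deep player $j\ne i$, gives the opposite strict inequality. So $R_\ell$ is also played.
\end{proof}

\section{The Imbalanced Game has One Totally Mixed Equilibrium}

To compare two players $i\ne j$ in an equilibrium, we hold the other $m-2$ strategies fixed and study the resulting symmetric two-player game. Hefti \cite{Hefti} uses a reduction of this kind to exclude asymmetric equilibria in differentiable games.

Let $A(a,o)$ be the expected share of $a$ against $o$ in this two-player game. We weight each strategy by its expected share, putting $X_t=mv_tx_t$. A tilde denotes a mass of $X_t$, and $\Delta$ denotes a difference of such masses; for example, $\tilde c_t=mv_tc_t$ and $\Delta c=\tilde c_i-\tilde c_j$. Define
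\[
F(a)=m\big(v_iU_j(a)-v_jU_i(a)\big)=\sum_oA(a,o)\big(X_i(o)-X_j(o)\big).
\]
The equilibrium conditions give
\begin{equation}\label{sign}
F(a)\le0\ \text{ if $i$ plays $a$},\qquad F(a)\ge0\ \text{ if $j$ plays $a$}.
\end{equation}
With all products taken over $t\ne i,j$, put
\begin{gather*}
\Gamma=\prod(c_t+r_t+up_t),\qquad H_1=\prod(c'_t+q_t+ur_t),\\
H_2=\prod(c'_t+ur_t),\qquad H_3=\prod(c_t+ur_t),\\
\gamma=\int\Gamma,\qquad\theta=\frac1\gamma\int u\Gamma,\qquad\lambda=\int u(H_1-H_2+H_3),\\
\nu=\int H_1,\qquad\beta=\int H_2,\qquad\eta=\int H_3,\qquad\alpha=\nu-\beta .
\end{gather*}
We will have $\gamma>0$ whenever we use $\theta$, and then $0<\theta<1$. By \eqref{UP} and \eqref{UR},
\begin{align}
F(P_\ell)&=\gamma\,(\Delta c+\Delta r+\theta\Delta p),\label{FP}\\
F(R_\ell)&=(\alpha+\eta)\Delta c+\alpha\Delta p+\lambda\Delta r+\nu\Delta q.\label{FR}
\end{align}

\begin{thm}\label{mixed}
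For all $m\ge2$ and $1\le k\le\infty$, the profile $(x^*,\dots,x^*)$ is the only totally mixed Nash equilibrium of $G(m,k)$. It is also the only symmetric one.
\end{thm}

\begin{proof}
A symmetric equilibrium is totally mixed by Theorem \ref{strong}. By Lemma \ref{sym}, it remains to show that $x_i=x_j$ in any totally mixed equilibrium. In such an equilibrium $F\equiv0$ and $\beta>0$. Also $\nu>\lambda$, because $H_3\le H_2$. Write $Z=\Delta c$ and $B=\Delta b$, so that $\Delta p=Z'-Z$, $\Delta r=B-B'$ and $\Delta q=B'-Z'$. Equations \eqref{FP} and \eqref{FR} become
\begin{equation}\label{rec}
B'-\theta Z'=(1-\theta)Z+B,\qquad\beta Z'-(\nu-\lambda)B'=\eta Z+\lambda B .
\end{equation}

We claim that if $ZB\ge0$ and $(Z,B)\ne(0,0)$, then $Z'B'>0$. After exchanging $i$ and $j$ we may assume $Z,B\ge0$. Suppose that $Z'B'\le0$. The first equation has a positive right side, so $B'\ge0\ge Z'$ and they are not both zero. The left side of the second equation is then negative while its right side is not. This proves the claim.

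Suppose that $X_i\ne X_j$, and take the first level at which $(Z,B)\ne(0,0)$. If it is level $1$, then $Z=0$. Otherwise $B$ is a positive multiple of $Z$, by \eqref{rec} at the previous level. So $ZB\ge0$ and $(Z,B)\ne(0,0)$ at this level, and by the claim at every later level.

If $k$ is finite, then at level $k+1$,
\[
F(S)=\int\big((1-u)Z+uB\big)\prod_{t\ne i,j}(c_t+uQ_t)\,du\ne0,
\]
a contradiction. If $k=\infty$, then as $\ell\to\infty$ each $c_t$ has a positive limit and each $Q_t$ tends to $0$. Thus $\theta\to\frac12$, and after division by $\prod_{t\ne i,j}c_t$ we have $\nu,\beta,\eta\to1$ and $\lambda\to\frac12$. Adding the two equations in \eqref{rec} after this division, and using the common signs, gives $|Z'+B'|=(3+o(1))|Z+B|$. This is impossible, since $Z$ and $B$ are bounded. Hence $X_i=X_j$, and so $x_i=x_j$.
\end{proof}

\section{The Imbalanced Game has a Unique Equilibrium for Large $m$}

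\begin{thm}\label{unique}
There is an absolute constant $m_0$ such that, for all $m\ge m_0$ and $1\le k\le\infty$, the profile $(x^*,\dots,x^*)$ is the only Nash equilibrium of $G(m,k)$. In particular, these games are $m$-strongly playable.
\end{thm}

By Theorem \ref{mixed}, it is enough to show that every equilibrium is totally mixed. We treat level $1$ directly. The later levels are rarely chosen, so there the game is close to a sum of two-player zero-sum games. For these levels we use an approximate form of the summation over players that is familiar from zero-sum polymatrix games \cite{CCDP}. All implied constants in this section are absolute.

Consider a level $\ell\ge2$ at which all $c_t>0$ and
\[
w:=\sum_tQ_t/c_t\le\eps\le1 .
\]
Let $a$ have level at least $\ell$. Equation \eqref{duel} gives
\begin{equation}\label{global}
U_i(a)=\Big(\prod_{t\ne i}c_t\Big)\Big(1+\sum_{t\ne i}\frac{\tilde Q_t/2+TX_t(a)}{\tilde c_t}+O(w^2)\Big).
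\end{equation}
Next, $A(a,o)=0$ if $o$ is a rock of level below $\ell$. If $o$ is a paper of level below $\ell$, then $A(a,o)=A(a,P_1)=(1+O(\eps))\prod_{t\ne i,j}c_t$. For the remaining $o$ we have $A(a,o)=(\frac12+T(a,o)+O(\eps))\prod_{t\ne i,j}c_t$. So, summing over the objects $o$ of level at least $\ell$,
\begin{equation}\label{local}
\frac{F(a)}{A(a,P_1)}=\Delta c+\sum_o\Big(\frac12+T(a,o)+O(\eps)\Big)\big(X_i(o)-X_j(o)\big),
\end{equation}
where the coefficients are nonnegative. If $Q_j>0$, we can take $a$ to be played by $j$, and \eqref{sign} gives
\begin{equation}\label{crude}
\tilde c_j-\tilde c_i\le(1+O(\eps))\,\tilde Q_i .
\end{equation}

\begin{defi}[Regular Level]
In a Nash equilibrium, a level $\ell\ge2$ is $\eps$-regular if all $c_t$ and $Q_t$ are positive, $w\le\eps$, and $|\Delta Q|\le\frac12|\Delta c|$ for every pair of players.
\end{defi}

\begin{lem}[Everyone plays the first level]\label{first}
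Let $\eps>0$, and let $m$ be large enough in terms of $\eps$ alone. In every Nash equilibrium of $G(m,k)$, every player plays $R_1$ and $P_1$, and level $2$ is $\eps$-regular.
\end{lem}

\begin{proof}
We work at level $1$, where $c_t=0$ and $r_t+p_t+q_t=1$. Put $\rho=\sum_tr_t$ and $\sigma=\sum_tq_t$. All $o(1)$ terms are as $m\to\infty$, uniformly in $k$, the equilibrium and the players.

\emph{Step 1: most of the mass is on $P_1$.} A deep player $i$ exists by Theorem \ref{two}, and Lemma \ref{bounds} gives $\frac1{2m}\le v_i\le\prod_{t\ne i}(1-r_t)$. Hence $\rho\le1+\log(2m)$.

For any $i$, put $y=1-u$ in \eqref{UR} and use $1-q_t-yr_t\le(1-q_t)(1-yr_t)$. This gives
\[
v_i\ge\Big(1-\prod_{t\ne i}(1-q_t)\Big)\int\prod_{t\ne i}(1-yr_t)\,dy\ge\frac{1-\exp(-\sum_{t\ne i}q_t)}{1+\rho}.
\]
The last step uses Jensen's inequality, since the integral is the mean of $1/(1+N)$, where $N$ opponents choose $R_1$. Apply this to the two players with the smallest $v_i$, both of whom have $v_i\le1/(m-1)$. We obtain
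\begin{equation}\label{apriori}
\rho=O(\log m),\qquad\sigma=O(m^{-1}\log m).
\end{equation}

Substituting $u=1-s/m$, we have
\[
m\gamma=\int_0^m\prod_{t\ne i,j}\Big(1-q_t-\frac{sp_t}m\Big)ds,
\]
and $m^2\gamma(1-\theta)$ is the same integral with an extra factor $s$. By \eqref{apriori}, along any sequence of equilibria with $m\to\infty$, the product tends to $e^{-s}$ and is eventually at most $e^{-s/2}$. The same holds for the product in $U_i(P_1)$. Dominated convergence gives $\gamma>0$ and
\begin{equation}\label{theta}
\frac1\theta-1=\frac{1+o(1)}m,\qquad v_i\ge U_i(P_1)=\frac{1+o(1)}m .
\end{equation}

\emph{Step 2: either all $p_t\ge m^{-2/3}$, or exactly two players are deep.} Suppose that $p_h<m^{-2/3}$, so that $1-r_h\le2m^{-2/3}$. Take a deep player $i\ne h$. From $\frac1{2m}\le\prod_{t\ne i}(1-r_t)$ we get
\[
\prod_{t\ne i,h}p_t\ge\prod_{t\ne i,h}(1-r_t)-\sigma\ge\tfrac15m^{-1/3}.
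\]
Since $h$ plays $R_1$, we have $v_h=U_h(R_1)\le\sigma+1/m$. Lemma \ref{bounds}(b) at level $2$ gives $v_h\ge p_i\prod_{t\ne i,h}p_t$. Hence $1-r_i=p_i+q_i=O(m^{-2/3}\log m)$. A deep player other than $i$ and $h$ would have expected share at most $(1-r_i)(1-r_h)=o(1/m)$, which is impossible. By Theorem \ref{two}, the deep players are exactly $i$ and $h$.

\emph{Step 3: every player is deep.} Suppose that $q_j=0$. Let $i$ be any deep player, and let $a$ be a deep object played by $i$. Then $0<v_i=A(a,P_1)p_j$, so $j$ plays $P_1$. A second copy of $a$ does not change the winning object, so $A(a,a)\ge A(a,P_1)/2$. Thus
\[
0\ge F(a)\ge A(a,P_1)\big(\Delta p+X_i(a)/2\big),
\]
and $\Delta p<0$. Now $F(P_1)\ge0$ gives $\Delta r\ge-\theta\Delta p>0$. In particular, every deep player plays $R_1$.

Choose the deep player $i$ to maximize $\kappa=q_i/r_i$. Then $q_t\le\kappa r_t$ for all $t$. Let $N$ and $D$ count the players other than $i,j$ who choose $R_1$ and a deep object, respectively. Then
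\[
\nu=\E\frac1{1+N},\qquad\alpha=\E\Big[\frac1{1+N};D\ge1\Big],\qquad\lambda=\alpha_2+\frac1m\prod_{t\ne i,j}r_t,
\]
where $\alpha_2=\E[\frac1{2+N};D\ge1]\le\alpha$. From $F(R_1)\le0$ and $0<\Delta r\le\tilde r_i$, we get $\nu\tilde q_i\le(\alpha/\theta-\alpha_2)\tilde r_i$. That is,
\begin{equation}\label{key}
\kappa\nu\le(\alpha-\alpha_2)+\Big(\frac1\theta-1\Big)\alpha .
\end{equation}
Let $N_t,D_t$ be the same counts with player $t$ also omitted. For any function $\varphi\ge0$,
\begin{align*}
\E[\varphi(N);D\ge1]&=\sum_{t\ne i,j}q_t\,\E\frac{\varphi(N_t)}{1+D_t}\\
&\le\kappa\sum_{t\ne i,j}r_t\,\E\frac{\varphi(N_t)}{1+D_t}=\kappa\,\E\Big[\frac{N\varphi(N-1)}{1+D};N\ge1\Big].
\end{align*}
Taking $\varphi(n)=\frac1{n+1}$ gives $\alpha\le\kappa$. Next put $\Pi=\Pr(N=0)$ and $\Pi_0=\Pr(N=D=0)$. Taking $\varphi(n)=\frac1{(n+1)(n+2)}$, and using $\frac1{1+D}\le\frac12$ when $D\ge1$, gives
\begin{align*}
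\alpha-\alpha_2&\le\kappa\,\E\Big[\frac1{(1+N)(1+D)};N\ge1\Big]\\
&\le\kappa\Big((\nu-\Pi)-\frac{\alpha-(\Pi-\Pi_0)}2\Big).
\end{align*}
Substituting both bounds into \eqref{key} and using \eqref{theta},
\begin{equation}\label{twothree}
\Pi+\Pi_0+\alpha\le2\Big(\frac1\theta-1\Big)=\frac{2+o(1)}m .
\end{equation}

We now bound the left side from below. First, $\prod_{t\ne i,j}r_t=o(1)$ by \eqref{apriori}, so
\[
v_i=U_i(R_1)=\alpha p_j+\lambda r_j\le\alpha+o(1/m).
\]
Second, we claim that $\Pi+\Pi_0\ge(2-o(1))v_i$. If all $p_t\ge m^{-2/3}$, then $\sum_tq_t/p_t=o(1)$, so $v_i\le\Pi=(1+o(1))\Pi_0$ and the claim holds. Otherwise, by Step 2, there is exactly one other deep player $h$. Then \eqref{duel} at level $2$ has no error term for $i$ or $h$. By skew-symmetry there is a number $\xi$ with
\[
v_i=\big(p_h+(\tfrac12+\xi)q_h\big)\prod_{t\ne i,h}p_t,\qquad v_h=\big(p_i+(\tfrac12-\xi)q_i\big)\prod_{t\ne i,h}p_t .
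\]
Lemma \ref{bounds}(b) for $h$ forces $\xi\le0$. Hence $v_i\le p_j(\Pi+\Pi_0)/2$, and the claim holds again. By \eqref{theta}, the left side of \eqref{twothree} is therefore at least $(3-o(1))/m$, a contradiction.

\emph{Step 4: every player plays $R_1$.} By Steps 2 and 3, all $p_t\ge m^{-2/3}$. So everyone plays $P_1$, we have $w=o(1)$ at level $2$, and $mv_t=1+o(1)$ by \eqref{theta}. For every pair of players, $F(P_1)=0$ gives $\Delta r=-\theta\Delta p$. Also $\nu\ge1/(1+\rho)$ and $\alpha,\lambda\le\sigma+1/m$, so $(\alpha+\lambda)/\nu=o(1)$.

Now let $i$ minimize $\tilde p_i$, so that $i$ also maximizes $\tilde r_i$. From $1-\rho-\sigma\le\prod_{t\ne i}p_t\le v_i$ we get $\rho\ge1-o(1)$, and thus $\tilde r_i\ge(1-o(1))/m$. For each $j\ne i$, inequality \eqref{crude} at level $2$ gives $|\Delta p|\le2\tilde q_i$. Since $i$ plays $R_1$ and $\Delta r\ge0$, \eqref{FR} gives
\[
\tilde q_i-\tilde q_j\le(\alpha/\nu)|\Delta p|=o(\tilde q_i).
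\]
Summing over $j$ gives $m\tilde q_i=O(\sigma)=o(1)$. Hence $\tilde r_j\ge\tilde r_i-2\tilde q_i>0$ for every $j$.

It follows that $F(R_1)=0$ for every pair, so $|\Delta q|\le\frac{\alpha+\lambda}\nu|\Delta p|\le\frac12|\Delta p|$. This is the last condition needed for level $2$ to be $\eps$-regular.
\end{proof}

\begin{lem}[Regularity passes to the next level]\label{next}
There is an absolute constant $\eps>0$ with the following property. Suppose that $m\ge1/\eps$ and that a level $2\le\ell\le k$ is $\eps$-regular in a Nash equilibrium. Then every player plays $R_\ell$ and $P_\ell$, and level $\ell+1$ is $\eps$-regular.
\end{lem}

\begin{proof}
We restrict all vectors to the objects of level at least $\ell$, and a bar denotes an average over the $m$ players. All sums converge absolutely, since $T$ is bounded. Let $L=\max_t\tilde Q_t$. By \eqref{crude}, $|\Delta c|\le(1+O(\eps))L$ for every pair. For small $\eps$, regularity then gives $\tilde Q_t\ge L/3$ for all $t$. Hence $L\le3\eps\tilde c_t$, and all $\tilde c_t$ equal $(1+O(\eps))C$ for a single number $C$.

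\emph{Step 1: the average strategy.} We have $w^2=O(\eps mL/C)$ and $1/m\le\eps$. So \eqref{global} can be written as
\[
\frac{U_i(a)}{\prod_{t\ne i}c_t}=K_i+\frac mC\big(T\bar X(a)+O(\eps L)\big),
\]
where $K_i$ does not depend on $a$. By Theorem \ref{strong}, every object is a best response for some player. Thus any two entries of $T\bar X$ differ by $O(\eps L)$. As $\bar X\cdot T\bar X=0$, it follows that
\begin{equation}\label{avg}
T\bar X(a)=O(\eps L)\quad\text{for all }a .
\end{equation}
A vector $X$ with masses $r,p,q$ on $R_\ell$, $P_\ell$ and the deep objects satisfies
\begin{equation}\label{thirds}
TX(R_\ell)=\frac{q-p}2,\qquad TX(P_\ell)=\frac{r-q}2 .
\end{equation}
So $\bar X(R_\ell)$ and $\bar X(P_\ell)$ are within $O(\eps L)$ of a third of the total mass of $\bar X$. In particular, both are at least $L/10$.

\emph{Step 2: the individual strategies.} Define
\begin{gather*}
M_t=\tilde c_t+\tilde Q_t/2,\qquad f_t(a)=M_t+TX_t(a),\\
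\tau(a)=\min_tf_t(a),\qquad d_t=f_t-\tau\ge0 .
\end{gather*}
By \eqref{sign} and \eqref{local}, $d_i(a)=O(\eps L)$ whenever $i$ plays $a$. Since $X_i\cdot TX_i=0$,
\begin{equation}\label{own}
\tilde Q_iM_i=X_i\cdot f_i=X_i\cdot\tau+O(\eps L^2).
\end{equation}
By \eqref{avg}, $\tau\le\bar f=\bar M+O(\eps L)$. So \eqref{own} shows that $M^*=\max_tM_t$ is at most $\bar M+O(\eps L)$. Also $\bar X\cdot TX_j=-X_j\cdot T\bar X=O(\eps L^2)$. Averaging \eqref{own} over $i$, we find for every $j$ that
\begin{equation}\label{slack}
0\le\bar X\cdot d_j=\frac1m\sum_i\tilde Q_i(M_j-M_i)+O(\eps L^2).
\end{equation}
The first term on the right is at most $L(M^*-\bar M)$. Hence $\bar X\cdot d_j=O(\eps L^2)$ for every $j$.

This has two consequences. Subtracting two instances of \eqref{slack} gives $M_i-M_j=O(\eps L)$. By the last sentence of Step 1, we also get $d_j(a)=O(\eps L)$ for $a\in\{R_\ell,P_\ell\}$. Thus $TX_j(a)-TX_i(a)=O(\eps L)$ for these two objects. Averaging over $i$ and using \eqref{avg} gives $TX_j(a)=O(\eps L)$. By \eqref{thirds}, each of $\tilde r_j,\tilde p_j,\tilde q_j$ equals $\tilde Q_j/3+O(\eps L)$, which is positive for small $\eps$.

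\emph{Step 3: the next level.} All $c'_t$ and $Q'_t$ are positive, and $w'\le w$. For each pair of players we now have $F(P_\ell)=F(R_\ell)=0$. Divide \eqref{FP} by $\gamma$ and \eqref{FR} by $\prod_{t\ne i,j}c_t$. Up to a change of $O(\eps)$ in each coefficient, the differences then satisfy
\[
\Delta c+\Delta r+\tfrac12\Delta p=0,\qquad\Delta c+\tfrac12\Delta r+\Delta q=0,\qquad\Delta r+\Delta p+\Delta q=\Delta Q .
\]
This system in $(\Delta r,\Delta p,\Delta q)$ is invertible. Since $|\Delta Q|\le\frac12|\Delta c|$, solving it gives
\[
\Delta Q'=\tfrac13\Delta Q+O(\eps|\Delta c|),\qquad\Delta c'=3\Delta c+\tfrac43\Delta Q+O(\eps|\Delta c|).
\]
For small $\eps$, we conclude that $|\Delta Q'|\le|\Delta c|\le\frac12|\Delta c'|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unique}]
Fix $\eps$ as in Lemma \ref{next}, and take $m_0\ge1/\eps$ large enough for Lemma \ref{first}. By induction on the level, in any equilibrium every player plays every $R_\ell$ and $P_\ell$, and every level from $2$ on is $\eps$-regular. If $k$ is finite, regularity of level $k+1$ says that everyone plays $S$. So the equilibrium is totally mixed, and Theorem \ref{mixed} applies.
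\end{proof}

Finally, we return to the conjecture assumed in \cite[Section 4]{M2}. It asserts that, in any equilibrium, each player gives the papers at least $m-1$ times the probability of $S$. It also asserts that a player who wins with a paper of level above $1$ ties on average with fewer than $m-2$ others. We have not needed this conjecture, but we can now confirm it for large $m$.

\begin{cor}
For $m\ge m_0$, uniformly in $k$, the unique equilibrium gives $P_1$ probability $1-O(m^{-1}\log m)$ and gives the levels above $1$ total probability $O(m^{-2}\log m)$. Both parts of the conjecture above hold for all sufficiently large $m$ and all finite $k$.
\end{cor}

\begin{proof}
The two estimates follow from \eqref{apriori} and symmetry. They give $x^*(S)/x^*(P_1)=O(m^{-2}\log m)$, which proves the first part. Given that a player wins with $P_\ell$ for some $\ell\ge2$, the expected number of tying opponents is $(m-1)p/(c+r+p)=O(m^{-1}\log m)$. This proves the second part.
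\end{proof}

\end{document}
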